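# Worst-Case Sliding-Mode Gain for Lyapunov-Based Tanh ResNet Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep residual neural network (ResNet) adaptive controller of Patil, Le, Griffis, and Dixon achieves asymptotic tracking when its sliding-mode gain dominates a Taylor remainder. With $m$ shortcut connections and weights of norm $\kappa$, that remainder can reach order $\kappa^{2m-1}$. This paper determines how far the condition can be relaxed for bias-free tanh blocks with one hidden layer, a scalar adaptation gain, and a fixed bound on the initial tracking error. For $m\ge2$, a gain of order $\kappa^{\alpha_m}$ is sufficient, where $\alpha_2=1$, $\alpha_3=4/3$, $\alpha_4=12/5$, and $\alpha_m=2m-2\log_3m+O(1)$. This order is also necessary if the blocks have at least three neurons and the state dimension is at least $3+2\log_3(4m)$. The lower bound constructs initial weights and a worst-case reference, with a rate bound that depends on the gain, for which the tracking error stays bounded away from zero. It applies even when the network represents the drift exactly. In contrast, with one shortcut or none and a drift of at most linear growth, gains independent of the initial weights suffice.

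## I. Introduction

Lyapunov-based adaptation allows every layer of a deep neural network (DNN) to be updated while the network compensates for an unknown drift. Such laws were derived for fully-connected DNNs in [2], for a ResNet with one shortcut connection in [3], and for any number of shortcuts in [1]. Theorem 1 of [1] guarantees asymptotic tracking from a bounded set of initial conditions if

$$\sigma_s>\overline\varepsilon+\overline\Delta. \tag{1}$$

Here $\sigma_s$ is the sliding-mode gain, $\overline\varepsilon$ bounds the approximation error, and $\overline\Delta$ bounds the remainder of a first-order expansion in the weights. The guarantee holds for all references in a given ball, with any finite bound on their rate. Since $\overline\Delta$ grows rapidly with the depth and the size of the weights, it matters how much of (1) is an artifact of the analysis.

Later work has refined the sufficient conditions. Explicit polynomial remainder bounds for fully-connected DNNs are given in [4]. In [5], projection and leakage are used to obtain an ultimate bound for a generalized ResNet. However, a large remainder does not imply that tracking fails. On the negative side, the classical counterexamples in [6] rely on unmodeled dynamics or disturbances. Instability of DNN adaptation is observed numerically in [7] and discussed through a power balance in [8]. None of these results gives a necessary gain for the controller in [1].

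This paper determines the order of that gain for bias-free tanh blocks with one hidden layer, a scalar adaptation gain, and a fixed bound on the initial tracking error. For $m\ge2$, define

$$\nu_j\triangleq\frac{3^j}{3^j+2},\qquad \alpha_m\triangleq\max\Big\{1,\ \max_{0\le j\le m-1}2(m-1-j)\nu_j\Big\}. \tag{2}$$

Three results are established.

1. With one shortcut or none, and a drift of at most linear growth, fixed gains give tracking from all initial weights (Theorem 1).
2. With $m\ge2$ shortcuts, a gain of order $\kappa^{\alpha_m}$ gives tracking from all initial weights of norm at most $\kappa$ (Theorem 2).
3. With $m\ge2$ shortcuts, at least three neurons per block, and at least three states, arbitrarily large gains can fail for suitable initial weights and references (Theorem 3). If the state dimension is at least $3+2\log_3(4m)$, the order $\kappa^{\alpha_m}$ is necessary (Corollary 1).

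The mechanism is a loss of passivity. At certain inputs, the first block cancels the signal carried by its shortcut. The later blocks then amplify its gradient while the corresponding network output is zero. A reference that repeatedly visits these inputs increases the weights, which can then drive the plant against the feedback.

Several ingredients come from earlier work. Passivity of neural network weight tuning is classical [9]. The norm identities below are related to the balancing identities for gradient flow in [10]. Geometric control is applied to ResNets in [11] with the weights as controls. Here the network input is the control and the weights are the state.

#### Notation and Preliminaries

The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and $\mathbf i$ is the first standard basis vector. The set-valued signum $\mathrm{SGN}$ acts entrywise, with $\mathrm{SGN}(0)=[-1,1]$. Solutions are Filippov solutions, and differential relations hold almost everywhere. The symbols $c$ and $C$ denote positive constants that may change between lines.

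Three standard facts are used [12, Chs. 5 and 8].

- **(F1)** (Nagano–Sussmann) Each orbit of a family of real-analytic vector fields is an immersed submanifold whose tangent spaces are spanned by the Lie algebra of the family.
- **(F2)** (Krener) Suppose the Lie algebra of a family spans the tangent spaces of a $d$-dimensional manifold. For every point $\theta$ and every $\delta>0$, there are members $X^1,\dots,X^d$ such that $t\mapsto\exp(t_dX^d)\circ\dots\circ\exp(t_1X^1)(\theta)$ has rank $d$ at some $t\in(0,\delta)^d$.
- **(F3)** (Chattering) Consider a smooth control system with a compact control set. On a compact time interval, a trajectory driven by a continuously varying finite convex combination of its vector fields is a uniform limit of trajectories with piecewise constant controls and the same initial state.

## II. Unknown System Dynamics and Control Design

The plant is $\dot x=f(x)+u$, where $x,u\in\mathbb R^n$ and $f$ is locally Lipschitz. No approximation assumption is made on $f$. Fix $\overline{x_d}>0$. A reference $x_d$ is *admissible* if, as in [1], it is continuously differentiable, $\|x_d\|\le\overline{x_d}$, and $\dot x_d$ is bounded. The tracking error is $e\triangleq x-x_d$.

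### A. ResNet Architecture

The network consists of $m$ blocks of $L$ neurons:

$$\eta_1=x,\qquad \eta_{p+1}=\eta_p+W_p\tanh(V_p\eta_p),\qquad \Phi^\theta(x)=\eta_{m+1}. \tag{3}$$

The vector $\theta$ collects the weight estimates $V_p\in\mathbb R^{L\times n}$ and $W_p\in\mathbb R^{n\times L}$. This is the architecture of [1] with one hidden tanh layer per block. Hats on the estimates are omitted.

### B. Control and Adaptation Laws

Let $\Phi'\triangleq\partial\Phi^\theta(x)/\partial\theta$ and $\sigma_e,\sigma_s,\gamma>0$. The controller of [1] is $u=\dot x_d-\Phi^\theta(x)-\sigma_ee-\sigma_s\mathrm{sgn}(e)$. With adaptation gain $\Gamma=\gamma I$, the closed loop is

$$\dot e\in f(x)-\Phi^\theta(x)-\sigma_ee-\sigma_s\mathrm{SGN}(e),\qquad \dot\theta=\gamma\Phi'^Te. \tag{4}$$

Solutions are unique forward in time because $\mathrm{SGN}$ is monotone.

Let $z_p\triangleq V_p\eta_p$ and $D_p\triangleq\mathrm{diag}(\mathrm{sech}^2z_p)$. Define the backpropagated errors by $\lambda_{m+1}\triangleq e$ and $\lambda_p\triangleq\lambda_{p+1}+V_p^TD_pW_p^T\lambda_{p+1}$. Then

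$$\dot W_p=\gamma\lambda_{p+1}\tanh(z_p)^T,\qquad \dot V_p=\gamma D_pW_p^T\lambda_{p+1}\eta_p^T. \tag{5}$$

A solution *tracks* if it exists for all $t\ge0$, is bounded, and satisfies $e(t)\to0$. Fix $\rho>0$, together with $f$, $\sigma_e$, and $\gamma$. The *critical gain* $\sigma_m^*(\kappa)$ is the infimum of all $\sigma>0$ with the following property: for every $\sigma_s\ge\sigma$ and every admissible reference, all solutions with $\|e(0)\|\le\rho$ and $\|\theta(0)\|\le\kappa$ track.

## III. Stability Analysis

From (5),

$$\frac{d}{dt}\|W_p\|^2=2\gamma\lambda_{p+1}^T(\eta_{p+1}-\eta_p),\qquad \frac{d}{dt}\|V_p\|^2=2\gamma\lambda_{p+1}^TW_pD_pz_p=2\gamma(\lambda_p-\lambda_{p+1})^T\eta_p. \tag{6}$$

Suppose $\|\theta(0)\|\le\kappa$, and let $\Lambda_p(t)\triangleq\gamma\sqrt L\int_0^t\|\lambda_{p+1}\|$. Then $\|\dot W_p\|\le\dot\Lambda_p$. Since $|z\,\mathrm{sech}^2z|\le1$, (6) also gives $\frac d{dt}\|V_p\|^2\le2(\kappa+\Lambda_p)\dot\Lambda_p$. Hence

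$$\|W_p\|,\ \|V_p\|\le\kappa+\Lambda_p,\qquad \Lambda_{p-1}\le\Lambda_p\big(1+(\kappa+\Lambda_p)^2\big). \tag{7}$$

The first theorem is a baseline that follows from passivity of the output layer.

**Theorem 1.** *Replace (3) by $\Phi^\theta(x)=\iota x+W\varphi(x)$, where $\iota\in\{0,1\}$ and $\varphi$ is either a composition of layers $\eta\mapsto\tanh(V\eta)$ or a ResNet (3). Let all weights be adapted by (4). Suppose $\|f(x)-\iota x\|\le F_0+F_1\|x\|$ on $\mathbb R^n$, $\sigma_e\ge F_1$, and $\sigma_s>F_0+F_1\overline{x_d}$. Then every solution tracks, for every admissible reference.*

*Proof.* Since $\dot W=\gamma e\varphi^T$,

$$\frac d{dt}\Big(\frac12\|e\|^2+\frac1{2\gamma}\|W\|^2\Big)\le-(\sigma_s-F_0-F_1\overline{x_d})\|e\|.$$

On the maximal interval of existence, $e$ and $W$ are therefore bounded and $e$ is integrable. The error $W^Te$ that is backpropagated into $\varphi$ is also integrable.

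If $\varphi$ is a ResNet, then (7), with $\lambda_{m+1}=W^Te$, bounds its weights. Otherwise, a layer that receives an integrable error $\lambda$ satisfies $\frac d{dt}\|V\|^2\le2\gamma\|\lambda\|_1$. Its weights are bounded, so it passes an integrable error to the preceding layer.

In both cases the solution is bounded and exists for all time, and $\dot e$ is bounded. Barbalat's lemma gives $e\to0$. ∎

Theorem 1 covers fully-connected tanh DNNs and the case $m=1$. For $m\ge2$, summing (6) over the blocks and using (4) instead gives

$$\frac d{dt}\Big[\frac12\|e\|^2+\frac1{2\gamma}\Big(\sum_{p=1}^m\|W_p\|^2-\sum_{p=2}^m\|V_p\|^2\Big)\Big]=e^Tf(x)-\sigma_e\|e\|^2-\sigma_s\|e\|_1-\lambda_2^Tx. \tag{8}$$

The last term is the power supplied through the first shortcut.

**Theorem 2.** *Let $m\ge2$. There is a constant $C_*$, depending only on $m,L,\gamma,\rho,\overline{x_d}$, and $f$, with the following property. If $\kappa\ge1$ and $\sigma_s\ge C_*\kappa^{\alpha_m}$, then, for every admissible reference, every solution of (3)–(4) with $\|e(0)\|\le\rho$ and $\|\theta(0)\|\le\kappa$ tracks.*

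*Proof.* Let $w^2\triangleq\sum_p\|W_p\|^2$, so that $\|\Phi^\theta(x)-x\|\le\sqrt{mL}\,w$. Let $\overline F$ be the maximum of $\|f(x)\|+\|x\|$ over $\|x\|\le\overline{x_d}+2\rho$. Let $[0,T)$ be the largest interval on which the solution exists and

$$\|e\|<2\rho,\qquad \overline F+\sqrt{mL}\,w<\sigma_s/2.$$

For large $C_*$, $T>0$. On this interval $\frac d{dt}\|e\|^2\le-\sigma_s\|e\|$, so

$$\|e(t)\|\le\max\{\rho-\sigma_st/2,\,0\},\qquad \int_0^T\|e\|\,dt\le\rho^2/\sigma_s. \tag{9}$$

Define $\ell_m\triangleq1/\sigma_s$ and $\ell_{p-1}\triangleq\ell_p\max\{\kappa,\ell_p\}^2$. By (7), (9), and downward induction, $\Lambda_p\le C\ell_p$ and $\|V_p\|\le C(\kappa+\ell_p)$ on $[0,T)$. Here $C$ is independent of $\kappa$, $\sigma_s$, and $C_*$. Since $\ell_m\le\dots\le\ell_2$ and $\ell_2^2\le\ell_1$, integrating (8) gives

$$w^2\le\gamma\rho^2+\kappa^2+\sum_{p\ge2}\|V_p\|^2+C\Lambda_1\le C(\kappa^2+\ell_1).$$

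The recursion multiplies by $\kappa^2$ until $\ell_p\ge\kappa$, and cubes thereafter. Thus, for some $0\le j\le m-1$,

$$\ell_1=\big(\kappa^{2(m-1-j)}/\sigma_s\big)^{3^j}.$$

By (2), $2(m-1-j)3^j\le\alpha_m(3^j+2)$. For $C_*\ge1$, it follows that $\ell_1\le(\sigma_s/C_*)^2$. Also $\kappa\le\sigma_s/C_*$, so $w\le C\sigma_s/C_*$.

For large $C_*$, this gives $\overline F+\sqrt{mL}\,w\le\sigma_s/4$ on $[0,T)$. All weights are bounded there by (7), and $\|e\|\le\rho$. Hence $T=\infty$, and (9) completes the proof. ∎

## IV. Instability Analysis

This section constructs solutions that attain the growth allowed by the preceding proof and then sustain a nonzero error. Fix $j\ge0$, and let

$$q\triangleq j+1<m,\qquad n\ge2q+1,\qquad L\ge3,\qquad r\triangleq\min\{\rho,\overline{x_d}/2\}.$$

Constants in Sections IV-A to IV-C depend only on $j$ and $r$.

The error will have the form $e=\epsilon\mathbf i$ with $\epsilon>0$. Let $\phi(x,\theta)\triangleq\mathbf i^T\Phi^\theta(x)$ and $X_x\triangleq\nabla_\theta\phi(x,\cdot)$. In the time $s\triangleq\gamma\int\epsilon\,dt$, the adaptation law becomes

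$$d\theta/ds=X_{x(s)}(\theta). \tag{10}$$

The state $x(s)$ is treated as a control, and the reference is recovered at the end as $x_d=x-e$.

### A. Symmetric Weights and Relaxed Paths

Let $\mathcal B$ be the set of points $x=(\xi,y_1,\dots,y_q,0)$ with $\xi\in\mathbb R$, $y_p\in\mathbb R^2$, and $\|x\|\le r$. Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors with sum zero, and write $\zeta_p\triangleq\mathbf i^T\eta_p$. Define a linear subspace $\Theta$ of weights as follows.

- For $p\le q$, neuron $i\in\{1,2,3\}$ has pre-activation $b_p\zeta_p+d_pv_i^Ty_p$ and output weight $a_p\mathbf i/3$.
- For $p>q$, one neuron has pre-activation $b_p\zeta_p$ and output weight $a_p\mathbf i$.
- All other weights are zero.

On $\Theta$, the blocks change only the first coordinate. With $H(z,y)\triangleq\frac13\sum_i\tanh(z+v_i^Ty)$,

$$\zeta_{p+1}=\begin{cases}\zeta_p+a_pH(b_p\zeta_p,d_py_p),&p\le q,\\ \zeta_p+a_p\tanh(b_p\zeta_p),&p>q.\end{cases} \tag{11}$$

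Points of $\Theta$ are identified with their coordinates $\omega=(a_p,b_p,d_p)_p$. The symbol $\nabla$ without a subscript denotes the gradient in these coordinates. Let $\Sigma$ be the diagonal matrix with entries $(3,\frac13,\frac13)$ in each block $p\le q$ and $1$ elsewhere. For weights in $\Theta$, the orthogonal projection of $X_x$ onto $\Theta$ has coordinates $\Sigma\nabla\phi(x)$.

A *mixture* is a finite family of points $x_i\in\mathcal B$ with real coefficients $c_i$. Its *mass*, *output*, and *gradient* are, respectively,

$$\sum_i|c_i|,\qquad \sum_ic_i\phi(x_i),\qquad \sum_ic_i\nabla\phi(x_i).$$

A curve $\omega:[0,S]\to\Theta$ is a *relaxed path with output $P$* if $d\omega/ds$ equals $\Sigma$ times the gradient of a mixture with mass at most one and output $P$, whose points and coefficients are continuous in $s$.

**Lemma 1.** *Let $\omega$ be a relaxed path with output $P$, and let $\delta>0$. There is a smooth control $x:[0,S+\delta]\to\mathcal B$, zero near both ends, that steers (10) from $\omega(0)$ exactly to $\omega(S)$. With $\bar s\triangleq\min\{s,S\}$, it satisfies*

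$$\|\theta(s)-\omega(\bar s)\|\le\delta,\qquad \Big|\int_0^s\phi(x,\theta)-P\bar s\Big|\le\delta. \tag{12}$$

*Proof.* Let $\mathcal G$ be the product of $q$ copies of the symmetry group of the triangle $\{v_1,v_2,v_3\}$, with the $l$th copy acting on $y_l$. The first step is to show that, for weights in $\Theta$, the average of $X_{gx}$ over $g\in\mathcal G$ belongs to $\Theta$.

Neurons with zero weights have zero gradient. Consider any other neuron of block $p$, with pre-activation $z$, and evaluate (5) with $e=\mathbf i$. The gradient in its output weights is $\tanh(z)\lambda_{p+1}$. The gradient in its input weights is a fixed multiple of $(\mathbf i^T\lambda_{p+1})\,\mathrm{sech}^2(z)\,\eta_p$.

The first entries of $\eta_p$ and $\lambda_{p+1}$ are $\mathcal G$-invariant, their $y_l$-components transform like $y_l$, and their remaining entries vanish. Moreover, $\lambda_{p+1}$ has no $y_p$-component, because no later block reads $y_p$. Averaging over the $l$th copy, for $l\ne p$, removes all $y_l$-components. For $p\le q$, averaging over the $p$th copy makes the first entries equal for the three neurons. It also turns the $y_p$-component of the input gradient of neuron $i$ into a common multiple of $v_i$. Hence the average lies in $\Theta$.

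Since $\phi(gx,\cdot)=\phi(x,\cdot)$ on $\Theta$, this average has coordinates $\Sigma\nabla\phi(x)$. Both $X_x$ and $\phi$ are odd in $x$. Thus, negative coefficients can be moved to the opposite points, and unused mass can be placed at $x=0$. It follows that $(d\omega/ds,P)$ is a continuously varying convex combination of pairs $(X_x,\phi(x,\cdot))$.

This combination of the fields $X_x$ is tangent to every orbit of $\{X_x\}_{x\in\mathcal B}$. By (F1) and uniqueness of solutions, $\omega$ is a trajectory in a single orbit $\mathcal O$. By (F3) on $\mathcal O\times\mathbb R$, the curve $(\omega(s),Ps)$ is a uniform limit of trajectories with piecewise constant controls.

It remains to correct the endpoint. Let $d=\dim\mathcal O$; no correction is needed if $d=0$. Apply (F2) at $\omega(S)$ to obtain points $x^1,\dots,x^d$ and arbitrarily small times $t^0=(t^0_1,\dots,t^0_d)$. On $[S,S+\delta]$, apply $x^1,\dots,x^d$ for times $t_1,\dots,t_d$, then $-x^d,\dots,-x^1$ for the fixed times $t_d^0,\dots,t_1^0$, and then zero. Starting from $\omega(S)$, the endpoint map $\mathcal E(t)$ is a diffeomorphism from a neighborhood of $t^0$ onto a neighborhood of $\mathcal E(t^0)=\omega(S)$ in $\mathcal O$.

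Precede this control by a chattering control, set it to zero near $s=0$, and mollify. The resulting endpoint map $\tilde{\mathcal E}$ is continuous and can be made uniformly close to $\mathcal E$ on a small closed ball about $t^0$. Brouwer's theorem gives a fixed point of $t\mapsto t+t^0-\mathcal E^{-1}(\tilde{\mathcal E}(t))$, at which $\tilde{\mathcal E}(t)=\omega(S)$. Taking $t^0$ small and the approximations fine gives (12). ∎

### B. Weight Growth at Zero Output

From now on, all points of $\Theta$ under consideration satisfy

$$a_1=A\ge1,\qquad b_1=0,\qquad d_1=\dots=d_q=1. \tag{13}$$

Let $J_p\triangleq\prod_{l>p}(1+a_lb_l)$ and $h(y)\triangleq H(0,y)$. Since $\sum_iv_i^Ty=0$, the addition formula for tanh gives

$$h(y)=-\frac13\prod_i\tanh(v_i^Ty),\qquad y^T\nabla_yh=hQ,\qquad Q(y)\triangleq\sum_i\frac{2v_i^Ty}{\sinh(2v_i^Ty)}\in(0,3],$$

where $Q$ is extended by continuity.

The function $h(tv_3)=-\frac13\tanh(t)\tanh^2(t/2)$ is odd and strictly monotone. Let $c_0\triangleq|h(rv_3/2)|$. For $p\le q$ and $|\zeta|\le c_0|a_p|$, let $\chi_p(\zeta)$ be the point with $y_p=tv_3$, $|t|\le r/2$, $a_ph(y_p)=\zeta$, and all other components zero. At this point $\zeta_1=\dots=\zeta_p=0$ and $\zeta_{p+1}=\zeta$. The gradient $\nabla\zeta_{p+1}$ vanishes outside block $p$, and in that block it equals

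$$\big(\zeta/a_p,\ 0,\ \zeta Q(y_p)\big). \tag{14}$$

For $g\in\mathbb R^3$, define $N_1(g)\triangleq A|g_1|+|g_2|+|g_3|$, and $N_p(g)\triangleq\|g\|_1$ for $p\ge2$. If $|a_p|\ge1$, the vector (14) has $N_p$-norm at most $4|\zeta|$.

**Lemma 2.** *There are constants $R_0\ge2$ and $C$ with the following property. Let $p\le q$ and $J_p\ne0$, and suppose*

$$-a_l=b_l=R_l\in[R_0,\ c_0|a_{l-1}|]\quad\text{for }2\le l\le p.$$

*For every $g\in\mathbb R^3$, there is a mixture with zero output and mass at most $CN_p(g)/|J_p|$ whose gradient is $g$ in block $p$ and zero elsewhere. It depends continuously on $g$ and the weights.*

*Proof.* Let $Z_p\triangleq\{x\in\mathcal B:\zeta_{p+1}=0,\ y_l=0\text{ for }l>p\}$. On $Z_p$, (11) gives $\phi=0$ and $\nabla\phi=J_p\nabla\zeta_{p+1}$. It therefore suffices to find a mixture on $Z_p$, of mass at most $CN_p(g)$, for which $\sum_ic_i\nabla\zeta_{p+1}(x_i)$ is $g$ in block $p$ and zero elsewhere. This is done by induction on $p$.

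*The first block.* Let $B(y)\triangleq\partial_zH(0,y)$. On the line $v_3^Ty=0$, parameterized by $t=v_1^Ty$,

$$h=0,\qquad v_3^T\nabla_yh=\tfrac13\tanh^2t,\qquad B=\tfrac13(1+2\,\mathrm{sech}^2t),\qquad Q=1+\frac{4t}{\sinh2t}.$$

The analytic functions $1,B,Q$ are linearly independent, as their behavior for $t\to\infty$ shows. Choose three points on this line, with $0<\|y\|<r/2$, at which the vectors $(1,B,Q)$ are independent.

By the implicit function theorem, there is $\xi_0\in(0,r/2)$ such that these points can be moved continuously to any level $h\in[0,\xi_0]$, keeping $\|y\|<r/2$ and the vectors uniformly independent. Use the level $h=\xi_0/A$ and set $\xi=-\xi_0$. The resulting points lie in $Z_1$, and there

$$\nabla\zeta_2=\xi_0\,(1/A,\ -AB,\ Q).$$

Solving for the three coefficients proves the claim for $p=1$.

*The induction step.* Write $R=R_p$, $z=R\zeta_p$, and $y=y_p$. The condition $\zeta_{p+1}=0$ is $H(z,y)=z/R^2$. In block $p$,

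$$\nabla\zeta_{p+1}=\big(H,\ -z\,\partial_zH,\ -R\,y^T\nabla_yH\big). \tag{15}$$

Three solutions $(z,y)$ are used. The first has $y=0$ and $z>0$. As $R\to\infty$, this $z$ tends to infinity and (15) tends to $(1,0,0)$.

For the other two, let $z(t)$ be the unique root of

$$3H(z,tv_3)=\tanh(z+t)+2\tanh(z-t/2)=0.$$

It is analytic in $t$, and $z(t)-t/2$ is bounded. The functions $z(t)$ and $tz'(t)$ are linearly independent. Otherwise, $z(t)$ would be a constant multiple of a power of $t$ on $(0,\infty)$, which would force $z(t)=t/2$, and this is not a root.

Choose $t_1,t_2\in(0,r/2)$ at which the pairs $(z,tz')$ are independent. For large $R$, the equation $H(z,t_iv_3)=z/R^2$ has a root that depends continuously on $R$ and tends to $z(t_i)$. After its third entry is divided by $R$, (15) tends to $\partial_zH\cdot(0,-z(t_i),t_iz'(t_i))$, where $\partial_zH>0$.

The three limiting vectors form a basis. Hence, for $R\ge R_0$, the vector $g$ is a combination of the three vectors (15) with mass at most $CN_p(g)$.

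At each solution, $|\zeta_p|=R|H|\le c_0|a_{p-1}|$. It is therefore realized in $Z_p$ by adding the component $y_p$ to $\chi_{p-1}(\zeta_p)$. Since $z\partial_zH$ is bounded at the three solutions,

$$\Big|\zeta_p\frac{\partial\zeta_{p+1}}{\partial\zeta_p}\Big|=|\zeta_p-Rz\,\partial_zH|\le CR.$$

By (14), the only unwanted part of the combination is a vector $g'$ in block $p-1$ with $N_{p-1}(g')\le CRN_p(g)$. On $Z_{p-1}\subset Z_p$, the identity $\nabla\zeta_{p+1}=(1-R^2)\nabla\zeta_p$ holds. The induction hypothesis thus cancels $g'$ with mass at most $CRN_p(g)/(R^2-1)$. ∎

**Lemma 3.** *Let $k\triangleq m-q$, let $a_p=b_p=\beta\ge1$ for $p>q$, and let $J\triangleq(1+\beta^2)^k$. There are constants $\tau_0$ and $c_1$ such that*

$$A=\tau^{3^j/2},\qquad -a_p=b_p=R_p=\tau^{3^{q-p}}\quad(2\le p\le q),\qquad \tau=\tau_0+c_1Js, \tag{16}$$

*is a relaxed path with output zero on every interval $[0,S]$.*

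*Proof.* For large $\tau_0$, Lemma 2 applies to every $p\le q$. Moreover,

$$|J_p|=J\prod_{l=p+1}^q(R_l^2-1)\ge cJ\tau^{3^{q-p}-1}.$$

In block $p$, the vector $\Sigma^{-1}d\omega/d\tau$ has $N_p$-norm at most $C\tau^{3^{q-p}-1}$. For $p=1$, this follows from $A\,dA/d\tau=\frac123^j\tau^{3^j-1}$. Adding the $q$ mixtures from Lemma 2 produces $\Sigma^{-1}d\omega/d\tau$ with mass at most $C/J$. Take $c_1=1/C$. ∎

### C. Sustaining the Network Output

Let $\vartheta\triangleq(a_p,b_p)_{p=2}^m$, $\psi_p(\zeta)\triangleq\zeta+a_p\tanh(b_p\zeta)$, and $\Psi\triangleq\psi_m\circ\dots\circ\psi_2$. Then $\phi(\chi_1(\zeta))=\Psi(\zeta)$. The next lemma allows a small drift in $\vartheta$ to be canceled exactly.

**Lemma 4.** *If $a_pb_p\notin\{0,-1\}$ for all $p\ge2$, the entries of $\nabla_\vartheta\Psi$ are linearly independent functions on $\mathbb R$.*

*Proof.* Suppose a nontrivial relation holds, and let $l$ be the last block that it involves. Write $\zeta_2=\zeta$ and $\zeta_{p+1}=\psi_p(\zeta_p)$. Dividing by the derivative of the later blocks, which is analytic and not identically zero, gives

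$$c'\tanh(b_l\zeta_l)+c''\zeta_l\,\mathrm{sech}^2(b_l\zeta_l)+\psi_l'(\zeta_l)\,Y(\zeta)=0. \tag{17}$$

Here $(c',c'')\ne0$, and $Y$ is a combination of weight derivatives of $\zeta_l$.

Let $\mathcal U_p$ be the set of complex $\zeta$ for which no pole is met in computing $\zeta_p$. It is open and has countable complement, so it is connected. Hence (17) holds on $\mathcal U_{l+1}$. By Picard's theorem, each $\psi_p$ takes all but at most two values infinitely often. By induction, $\zeta_l$ omits at most two complex values on $\mathcal U_l$.

Choose $w_0$ with $\cosh^2(b_lw_0)=-a_lb_l$. Then $\psi_l'$ vanishes at every point $w\in w_0+(\pi\sqrt{-1}/b_l)\mathbb Z$. For all but at most two of these points, (17) gives

$$c'\tanh(b_lw_0)-\frac{c''w}{a_lb_l}=0.$$

Thus $c''=0$. Since $\tanh^2(b_lw_0)=1+1/(a_lb_l)\ne0$, also $c'=0$, a contradiction. ∎

**Lemma 5.** *There is a constant $K\ge1$ with the following property. Let $M\ge1$, and consider a point satisfying (13) with*

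$$A\ge KM,\qquad |J_1|\ge KM,\qquad m\le A^{1/10}.$$

*For each $p\ge2$, suppose that $b_p\le A^{4/5}$ and that either $a_p=b_p\ge1$ or $-a_p=b_p\ge2$. Then a relaxed path with output $-2M$ leads from this point to a point $\omega^\dagger$ at which the constant path is also a relaxed path with output $-2M$.*

*Proof.* Let $A_1\ge K$ be the initial value of $A$, and let $U$ be the closed box of radius $1/A_1$ about the initial $\vartheta$. On $U$, each factor $1+a_pb_p$ changes by a relative amount of at most $4/A_1$. For large $K$, it follows that on $U$

$$|J_1|\ge KM/2,\qquad b_p\ge1/2,\qquad a_pb_p\notin\{0,-1\},\qquad \sum_{p\ge2}|a_p|\le2A_1^{9/10}\le c_0A_1/4.$$

Let $A\ge A_1$, $\vartheta\in U$, and $|\zeta|\le c_0A$. Take the point $\chi_1(\zeta)$ with coefficient one, and cancel its gradient in block 1 using Lemma 2. Denote the resulting mixture by $\langle\zeta\rangle$. Its output is $\Psi(\zeta)$. Its gradient is $\nabla_\vartheta\Psi(\zeta)$ in the coordinates $\vartheta$ and zero in all others. By (14), its mass is at most

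$$1+C|\zeta\Psi'(\zeta)|/|J_1|. \tag{18}$$

For $\zeta\in\{c_0A/2,c_0A\}$, every $\zeta_p$ with $p\ge2$ lies in $[c_0A/4,2c_0A]$. Both $1-\tanh(b_p\zeta_p)$ and $\mathrm{sech}^2(b_p\zeta_p)$ are then at most $4\exp(-c_0A/4)$, while $m$, $|a_p|$, $b_p$, and $\zeta_p$ are at most $A$. For large $K$, each of

$$\Psi(\zeta)-\zeta-\sum_{p\ge2}a_p,\qquad \Psi'(\zeta)-1,\qquad \partial_{a_p}\Psi(\zeta)-1,\qquad \partial_{b_p}\Psi(\zeta)$$

therefore has magnitude at most $A^{-4}$.

Consequently, $\langle c_0A/2\rangle-\langle c_0A\rangle$ has output at most $-c_0A/4$. Scale it to have output $-2M$, and call the result $\mu$. The scale factor is at most $8M/(c_0A)\le1$. The entries of the gradient of $\mu$ have magnitude at most $2A^{-4}$. By (18), its mass is at most

$$C\big(M/A+M/|J_1|\big)\le C/K\le1/4.$$

Add the mixture from Lemma 2 that changes only $A$ and gives $A\,dA/ds=1$. It has zero output and mass at most $C/|J_1|\le1/4$. The sum defines a smooth differential equation for $(A,\vartheta)$, whose solution is a relaxed path with output $-2M$. Along it, $\|d\vartheta/dA\|_\infty\le6A^{-3}$, so $\vartheta$ moves by at most $3A_1^{-2}<1/A_1$. Thus $\vartheta$ stays in $U$ and converges to some $\vartheta_\infty$, while $A\to\infty$.

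By Lemma 4, there are finitely many real numbers $\zeta^i$ for which the vectors $\nabla_\vartheta\Psi(\zeta^i)$ form a basis at $\vartheta_\infty$, and hence nearby. For large $A$, the mixtures $\langle\zeta^i\rangle$ are defined, and their masses and outputs are bounded independently of $A$. A combination of them with coefficients tending to zero therefore cancels the gradient of $\mu$.

At a sufficiently late point $\omega^\dagger$ of the path, this gives a mixture with zero gradient, mass at most $1/2$, and output at most $-M$. Rescaling it to output $-2M$ completes the proof. ∎

### D. Necessary Gain Condition

Let $F\triangleq\max_{\|x\|\le r}\|f(x)\|$. A solution is called *persistent* if $r/2\le\|e(t)\|\le r$ for all $t\ge0$ and $(x_d,e,\theta)$ is periodic after a finite time.

**Theorem 3.** *Let $j\ge0$, $n\ge2j+3$, and $L\ge3$. There are constants $c,C>0$, depending only on $j$, $r$, and $\gamma$, such that the following statements hold for (3)–(4) whenever $\sigma_s\ge F+r+1$.*

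*(a) Let $k=m-1-j\ge2$ and $\beta\ge1$, and suppose*

$$\sigma_s+\sigma_er+F\le c\,(1+\beta^2)^{k\nu_j}. \tag{19}$$

*Then some admissible reference has a persistent solution with $\|\theta(0)\|^2\le C+2k\beta^2$ and $\|\theta(0)\|_\infty\le\max\{C,\beta\}$.*

*(b) Let $m=2$ and $j=0$, and suppose $\sigma_s+\sigma_er+F\le c\kappa$. Then some admissible reference has a persistent solution with $\|\theta(0)\|\le\kappa$.*

*Proof.* Let $E_0\triangleq\gamma r^2/2$.

*Step 1: Relaxed paths.* For (a), let $J=(1+\beta^2)^k$ and $M\triangleq c_2J^{\nu_j}$. Follow (16) until $A=KM$, that is, until $\tau=(KM)^{2/3^j}$. Since $1/\nu_j=1+2/3^j$, the duration $S_1$ satisfies

$$MS_1\le\frac{K^2M^{1/\nu_j}}{c_1J}=\frac{K^2c_2^{1/\nu_j}}{c_1}\le\frac{E_0}8, \tag{20}$$

where the last inequality fixes the constant $c_2$.

The left side of (19) is at least one, so $M\ge c_2/c$. Choosing $c$ small therefore makes $M$ as large as needed and ensures $\sigma_s+\sigma_er+F\le M$. For large $M$, the terminal value of $\tau$ exceeds $\tau_0$. Since $1<1/\nu_j\le3$ and $k\ge2$, the terminal point satisfies

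$$|J_1|\ge J\ge KM,\qquad R_p\le A^{2/3},\qquad \beta\le J^{1/4}\le A^{4/5},\qquad m\le q+\log_2J\le A^{1/10}.$$

Lemma 5 thus applies there. The initial point of (16) obeys the stated bounds on $\theta(0)$.

For (b), take $M=\kappa/K$, $A=\kappa$, and $a_2=b_2=\kappa^{2/3}$. For small $c$, the radius $\kappa$ is large and $\sigma_s+\sigma_er+F\le M$. Then $\|\theta(0)\|^2=\kappa^2/3+3+2\kappa^{4/3}\le\kappa^2$, and Lemma 5 applies at once. In this case the path (16) is omitted.

*Step 2: The error equation.* Let $e=\epsilon\mathbf i$ and $E\triangleq\gamma\epsilon^2/2$. In the time $s$, the first component of the error equation in (4) is

$$\frac{dE}{ds}=-\phi(x,\theta)-\varrho,\qquad \varrho\triangleq\sigma_s+\sigma_e\epsilon-\mathbf i^Tf(x). \tag{21}$$

For $x\in\mathcal B$ and $0<E\le E_0$, the term $\varrho$ lies in $[1,M]$.

If $\theta$ is within $1/\sqrt{mL}$ of $\Theta$, then $|\Phi^\theta_i(x)-x_i|\le1$ for $i\ge2$. Hence $|f_i(x)-\Phi_i^\theta(x)|\le F+r+1\le\sigma_s$, and the other components of (4) are satisfied by $e_i\equiv0$. It therefore suffices to solve (10) and (21), always using Lemma 1 with $\delta\le1/\sqrt{mL}$.

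During a *pause*, meaning an interval with $x=0$, the weights are constant and $dE/ds\le-1$.

*Step 3: Concatenation.* Start with $E=3E_0/4$. In case (a), realize the path (16) by Lemma 1. By (12), (20), and (21), $E$ stays in $(E_0/2,E_0)$ if $\delta$ is small. In both cases, next pause until $E=E_0/2$.

Divide the path of Lemma 5 into finitely many pieces of positive duration $S\le E_0/(8M)$, and realize each by Lemma 1. On a piece that starts with $E=E_0/2$,

$$M\bar s-(M+1)\delta\le E(s)-E_0/2\le2MS+\delta.$$

For small $\delta$, $E$ stays in $[E_0/4,E_0]$ and ends above $E_0/2$. Pause until $E=E_0/2$, and continue with the next piece. After finitely many pieces, $(E,\theta)=(E_0/2,\omega^\dagger)$.

Apply the same procedure to the constant path at $\omega^\dagger$ with duration $E_0/(8M)$. After the pause, $(E,\theta)$ has returned exactly to $(E_0/2,\omega^\dagger)$. Repeat this last control periodically.

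*Step 4: The reference.* The resulting $x(s)$ is smooth, $E(s)$ is continuously differentiable, and $r/2\le\epsilon\le r$. Define $t$ by $dt=ds/(\gamma\epsilon)$, and let $x_d\triangleq x-\epsilon\mathbf i$. Then $x_d$ is continuously differentiable and eventually periodic, so $\dot x_d$ is bounded. Also $\|x_d\|\le2r\le\overline{x_d}$. The reference is admissible and the solution is persistent. ∎

Let $j_m$ be the least $j\ge0$ with $4(m-1-j)\le3^{j+1}+6$. A direct comparison shows that $2(m-1-j)\nu_j$ increases from $j$ to $j+1$ exactly when this inequality fails. Thus $j_m$ attains the inner maximum in (2).

For $m\ge3$, it follows that $j_m\le m-3$ and

$$\alpha_m=2(m-1-j_m)-\frac{4(m-1-j_m)}{3^{j_m}+2},$$

where the fraction is at most $3$. The definition also gives $j_m<\log_3(4m)$ and $j_m=\log_3m+O(1)$. Hence $\alpha_m=2m-2\log_3m+O(1)$.

**Corollary 1.** *Let $m\ge2$, $L\ge3$, and $n\ge2j_m+3$. For every locally Lipschitz drift, there are $c,C>0$, independent of $\kappa$, such that for all sufficiently large $\kappa$,*

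$$c\,\kappa^{\alpha_m}\le\sigma_m^*(\kappa)\le C\,\kappa^{\alpha_m}.$$

*Proof.* The upper bound is Theorem 2. For $m=2$, the lower bound is Theorem 3(b). For $m\ge3$, use Theorem 3(a) with $j=j_m$ and $\beta=\kappa/(2\sqrt k)$. ∎

*Remark 1.* For all $n,L\ge3$ and $m\ge3$, the choice $j=0$ gives $\sigma_m^*(\kappa)\ge c\kappa^{2(m-1)/3}$ for large $\kappa$. With $\beta=1$, it shows that gains of order $2^{m/3}$ can fail for large $m$, even though every initial weight is bounded independently of the depth. By (19), a linear gain $\sigma_e$ of the same order does not prevent this.

*Remark 2.* The lower bound concerns the same worst case over references as (1). The initial weights are specially chosen, and the bound on $\dot x_d$ depends on the gains and the network. No claim is made for random initializations, for a rate bound fixed in advance, or for networks with biases.

## V. Comparison of Gain Conditions

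Consider $f(x)=x$, which (3) represents exactly with ideal weights zero. Then $\overline\varepsilon=0$. To cover initial weights of norm $\kappa$, the constant $\overline\Delta$ in (1) must bound $\|x-\Phi^\theta(x)+\Phi'\theta\|$ for $\|\theta\|\le\kappa$ and $\|x\|\le r$.

Let $L\ge2$ and $x=r\mathbf i$, with all weights directed along $\mathbf i$. Give each block $p\ge2$ one neuron with both weights $c\kappa$. Give the first block two neurons with pre-activations $1$ and $2$. Let their output weights be $w_1=c\kappa$ and the value $w_2$ for which $\eta_2=0$. For small $c$ and large $\kappa$, $\|\theta\|\le\kappa$. Then $\Phi^\theta(x)=0$ and

$$\mathbf i^T\Phi'\theta=(1+c^2\kappa^2)^{m-1}\Big[c\kappa\tanh(1)\Big(\frac2{\sinh2}-\frac4{\sinh4}\Big)+O(1)\Big].$$

Thus (1) requires a gain of order at least $\kappa^{2m-1}$. Table I compares this exponent with $\alpha_m$. In dimension $n=10$, which is used in the simulations of [1], Corollary 1 applies for all $2\le m\le25$.

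**Table I. Exponent of $\kappa$ in the sliding-mode gain**

| Shortcuts $m$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Required by (1), at least | 1 | 3 | 5 | 7 | 9 | 19 | 39 |
| Sufficient (Theorems 1 and 2) | 0 | 1 | 4/3 | 12/5 | 18/5 | 126/11 | 864/29 |
| Also necessary if $L\ge3$ and $n\ge$ | – | 3 | 3 | 5 | 5 | 7 | 9 |

For $m\ge3$, the superlinear growth is caused by the adaptation itself. If the weights are frozen, or projected onto a ball of radius $\kappa$, then $\|\Phi^\theta(x)-x\|\le\sqrt{mL}\,\kappa$ and a gain of order $\kappa$ suffices. Alternatively, for drifts of at most linear growth, Theorem 1 shows that appending one adapted linear output layer to the ResNet removes the dependence on $\kappa$.

## VI. Conclusion and Future Work

For bias-free tanh ResNets with one hidden layer per block, a scalar adaptation gain, and a fixed bound on the initial tracking error, the gain condition of [1] can be lowered to order $\kappa^{\alpha_m}$. With at least three neurons per block and $n\ge2j_m+3$, no analysis can lower it further, because a smaller order admits periodic solutions with nonzero tracking error. The obstruction first appears with two shortcut connections.

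The exact exponent for $n<2j_m+3$ remains open. Future work could also treat biases, deeper blocks, and references with a prescribed rate bound.
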